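# On the Number of Cache Sizes a Cache Network Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache network can reduce delay by giving some nodes more memory than others. Jin et al. showed this on regular trees with their Black or White (BoW) policy, in which all caches have one size and the other nodes store nothing. We determine how much is gained by allowing more sizes. We consider static placements, destination-based routing, a memory budget proportional to the number of nodes, and Zipf popularity with exponent $1<\alpha<2$. Designs may depend on the random server locations.

First, consider all networks with average route length at most $d$ and at least $d^{1/(\alpha-1)}$ contents. We prove that the worst-case ratio between the best delay with $k$ distinct sizes and the best delay with unrestricted sizes is $\Theta(d^{\theta_k})$, where $\theta_k=(\alpha-1)/(\alpha(2-\alpha)^{-k}-1)$. Trees of maximum degree three attain this ratio. Hence $\Theta(\log\log d)$ sizes are necessary and sufficient for a bounded worst-case ratio. Second, on a regular tree of fixed degree and height $h$, with at least $h^{1/(\alpha-1)}$ contents, the best delay with $k$ sizes has the order of the $k$-fold iterated logarithm of $h$. For fixed $k$ we also find the leading constant.

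## I. Introduction

### A. Motivation

The designer of a cache network decides how much memory each node receives and which contents fill it. Jin et al. [1] studied both decisions under Zipf popularity. For $1<\alpha<2$ and equal caches of constant size, they obtained delay $O(\bar d^{\,2-\alpha})$ on any topology with average route length $\bar d$. On a regular tree of height $h$, their BoW policy divides the same budget equally among the upper layers and lowers the delay to $O(\log h)$.

They note that BoW is not optimal, but do not determine how far from optimal it is. They also suggest that heterogeneous sizing has to be analyzed one topology at a time.

The restriction that defines BoW is that only one nonzero size occurs. We therefore allow $k$ sizes, as would an operator who stocks $k$ models of cache, and ask what delay is attainable. The answer includes a tight law that does not depend on the topology.

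### B. Our Contribution

Throughout, placements are static, routing is destination-based, and the budget is $sn$ for $n$ nodes and a fixed $s\ge1$.

**C1. Delay scaling laws: General networks.** Let $1<\alpha<2$, with at least $\bar d^{\,1/(\alpha-1)}$ contents. On every network, some design with $k$ sizes has expected delay within a factor $O(\bar d^{\,\theta_k})$ of the unrestricted optimum. Both designs have the same budget, and both may use the server locations. Conversely, we construct trees on which the unrestricted optimum is $O(1)$ and every design with $k$ sizes has delay $\Omega(\bar d^{\,\theta_k})$. The constants do not depend on $k$.

**C2. Delay scaling laws: Regular trees.** On the tree of [1], with fixed degree at least three and at least $h^{1/(\alpha-1)}$ contents, each additional size takes one more logarithm of the optimal delay when $1<\alpha<2$. It takes two more when $\alpha=2$. The case $k=1$ shows that no other choice of caching nodes or contents improves the order of BoW's delay.

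## II. Related Work

The closest work is [1]. We take from it the model, the tilted placement policy TPP-C, and BoW. The order of our upper bound for regular trees with $k=1$ is theirs. In the heterogeneous case, their benchmark LBND is evaluated under BoW sizing, so it does not bound other sizings. The authors of [2] added popularity learning to this model.

The square-root rule behind TPP-C appears earlier in Cohen and Shenker [3]. Scaling laws for wireless grids were derived in [4]. Beehive [5] obtains constant average lookup distance in a structured overlay by replicating more popular objects at more levels. Our constant-delay designs share that idea.

Dividing a storage budget among nodes was treated as an optimization problem in [6], [7]. Sizing by centrality was evaluated by simulation in [8]. The work in [9] analyzes unequal storage in a cluster of caches, with server rate as the metric. For given capacities, approximation algorithms for placement appear in [10], [11]. Rounding a fractional assignment through an integral flow, which we do in one step of Lemma 3, is standard (see, e.g., [10]).

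To our knowledge, earlier work gives no tight bound on delay in terms of the number of distinct cache sizes.

## III. System Model and Problem Statement

### A. Model

***Network and routing.*** The network is a connected graph on $n$ nodes. For each node $z$, the routes to $z$ form a spanning tree directed toward $z$. Shortest-path routing with one next hop per destination is an example. The length of a route is its number of nodes, and $\bar d$ is the average length between two independent uniform nodes.

***Contents and requests.*** The catalog is $\mathcal C=\{1,\dots,|\mathcal C|\}$. Content $i$ has one server, at a node $\sigma_i$, and the $\sigma_i$ are independent and uniform. A request starts at a uniform node and independently asks for content $i$ with probability $p_i\propto i^{-\alpha}$. It follows the route to $\sigma_i$ until it meets a copy of $i$ or reaches $\sigma_i$.

***Caches and designs.*** A *placement* specifies which nodes hold each content. A *design* consists of a placement and integer sizes $b_v\ge0$ such that node $v$ holds at most $b_v$ contents. It is a *$k$-size design* if the $b_v$ take at most $k$ distinct positive values. The budget constraint is $\sum_v b_v\le B$.

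### B. Performance Metric

As in [1], the delay of a request is the number of nodes it visits, so a hit at its origin has delay 1. The delay of a design is the expected delay of a request.

For each configuration of servers, take the least delay of a $k$-size design within budget $B$. Let $\Delta_k(B)$ be the expectation of this minimum over the servers. Define $\Delta_\infty(B)$ in the same way with unrestricted sizes. We omit the argument when $B=sn$, where $s\ge1$ is fixed.

We write $X\lesssim Y$ or $X=O(Y)$ when $X\le cY$ for a constant $c$ that depends only on $\alpha$, $s$ and, in Section V, the degree of the tree. We put $\beta=2-\alpha$.

### C. Preliminaries

Let $1<\alpha\le2$ and $Q(x)=\sum_{i>x}p_i$. Any set of at most $x$ contents leaves out probability at least $Q(x)$. Comparison with an integral gives

$$Q(x)\lesssim x^{1-\alpha}\quad(x>0),\qquad Q(x)\gtrsim x^{1-\alpha}\quad(1\le x\le|\mathcal C|/2).\tag{1}$$

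A *$(b,x)$-bank* is a group of $b$ slots. Each slot independently holds content $i\le\min(x,|\mathcal C|)$ with probability $q_i=i^{-\alpha/2}/Z$, where $Z$ normalizes. This is TPP-C with cutoff $x$, and the next lemma is essentially the estimate in [1].

**Lemma 1.** *A request for content $i\le x$ that walks along any fixed sequence of independent $(b,x)$-banks misses at most $1/(bq_i)$ of them in expectation. Moreover,*

$$\sum_{i\le x}\frac{p_i}{bq_i}\lesssim\begin{cases}x^\beta/b,&\alpha<2,\\ (1+\ln x)^2/b,&\alpha=2.\end{cases}$$

*Proof.* Each bank misses with probability $(1-q_i)^b\le1/(1+bq_i)$. Summing the geometric series gives the first claim. Since $p_i\le i^{-\alpha}$, the displayed sum is at most $Z^2/b$, and $Z\le\sum_{i\le x}i^{-\alpha/2}$. ∎

A design with banks is random, but some outcome has delay at most the mean.

## IV. General Networks

### A. Approach

An optimal design may use sizes on many scales. Rounding them all up wastes too much memory, and rounding them down loses too many copies.

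We proceed in two steps. *Thinning* gives each content the positions of a less popular one, which frees memory. *Rounding* then moves copies toward their servers until enough of them meet to pay for a cache of a permitted size. For the lower bound, we build a tree that needs $k+1$ well-separated scales.

### B. Main Result

For $k\ge0$, define

$$\theta_k=\frac{\alpha-1}{\alpha\beta^{-k}-1}=\frac{\beta^k}{1+\sum_{j=0}^{k-1}\beta^j}.$$

**Theorem 1 (Delay with $k$ sizes).** *Let $1<\alpha<2$ and $k\ge1$.*

*(i) On every network with $|\mathcal C|\ge\bar d^{\,1/(\alpha-1)}$,*

$$\Delta_k\lesssim\bar d^{\,\theta_k}\,\Delta_\infty .$$

*(ii) For every $d\ge1$ there is a tree of maximum degree at most three, with all routes of length at most $d$, such that*

$$\Delta_\infty\lesssim1\qquad\text{and}\qquad\Delta_k\gtrsim d^{\theta_k}$$

*whenever $|\mathcal C|\ge d^{1/(\alpha-1)}$. The lower bound holds for every configuration of servers.*

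The proof is in Section IV-C. We first note three consequences.

(a) Since $\theta_1=\beta/2$, one size at freely chosen nodes improves the homogeneous guarantee $\bar d^{\,\beta}$ of [1] to its square root, measured relative to the optimum. For $\alpha=3/2$, the exponents for $k=1,2,3$ are $1/4$, $1/10$ and $1/22$.

(b) Since $\theta_k=\Theta(\beta^k)$, the worst-case ratio is bounded exactly when $k\ge\log_{1/\beta}\ln d-O(1)$.

(c) When $d^{\theta_k}$ is large, our tree has $2^{\Theta(d)}$ nodes. Like a regular tree, it has bounded degree and logarithmic diameter, and it admits constant delay. Yet for $k=1$, every one-size design on it has delay $\Omega((\log n)^{\beta/2})$. So BoW's $O(\log\log n)$ bound does not extend to all trees with these properties.

***Why this exponent?*** Informally, thinning by a factor $\rho$ multiplies the delay by $\rho^{\alpha-1}$ and lets each cache be $\rho$ times larger than its load. By Lemma 1, caches of size $b$ can serve the ranks up to $x$ at comparable cost if $x^\beta/b=\rho^{\alpha-1}$. The next size can therefore be $\rho x=(\rho b)^{1/\beta}$. Starting from $b=\rho$, the $(k+1)$-st size would be $\rho^{1/\theta_k}$. It is unnecessary once it reaches $d^{1/(\alpha-1)}$, that is, once $\rho^{\alpha-1}=d^{\theta_k}$.

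### C. Proof of Theorem 1

**Lemma 2 (Thinning).** *Let $B\ge n$ and $|\mathcal C|\ge\bar d^{\,1/(\alpha-1)}$, and let $K\ge1$ be an integer. There is a random placement, depending on the servers, with expected delay $O(K^{\alpha-1}\Delta_\infty(B))$. Its number $T$ of copies satisfies $T\le B/6$ always, and $\mathbb E T\le2B/K$.*

*Proof.* Fix an optimal unrestricted design for each configuration of servers. Let $S_j$ be the set of nodes holding content $j$ in this design. Let $\delta_j$ be the expected delay of a request for $j$, which depends only on the joint law of $(\sigma_j,S_j)$. Then $\sum_j\mathbb E|S_j|\le B$ and $\sum_jp_j\delta_j=\Delta_\infty(B)$.

For an integer $M\ge1$, define a placement $\Pi_M$ as follows, with independent draws for different contents.

- If $Mi>|\mathcal C|$, content $i$ gets no copy.
- Otherwise, choose $j$ uniformly from $\{M(i-1)+1,\dots,Mi\}$. Draw the set holding $i$ from the conditional law of $S_j$, given that the server of $j$ is at the node $\sigma_i$.
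- If this set has more than $B/12$ nodes, replace it. Classify all nodes by their depth modulo 12 in the routing tree of $\sigma_i$, and use the smallest class. It has at most $B/12$ nodes and gives delay at most 12.

Since $\sigma_i$ and $\sigma_j$ have the same law, $\Pi_M$ has at most $B/M$ copies in expectation. Also $p_i\le M^\alpha p_j$ for $j\le Mi$. Hence the expected delay of $\Pi_M$ is at most

$$M^{\alpha-1}\Delta_\infty(B)+12+\bar d\,Q(|\mathcal C|/M)\lesssim M^{\alpha-1}\Delta_\infty(B),$$

by (1), the catalog assumption, and $\Delta_\infty(B)\ge1$.

Now draw $\Pi_M$ for $M=K,2K,4K,\dots$, independently given the servers. Use the first one with at most $B/6$ copies. It exists because $\Pi_M$ is empty for $M>|\mathcal C|$. Summing over $M$ gives $\mathbb ET\le2B/K$.

Suppose that $\Pi_M$ is used with $M>K$, and fix a content $i$. Then the contents other than $i$ have more than $B/12$ copies in $\Pi_{M/2}$. By Markov's inequality, this last event has probability at most $24/M$. It is also independent of $\sigma_i$ and of the draws for $i$. The expected delay is therefore at most a constant times

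$$\Delta_\infty(B)\Big(K^{\alpha-1}+\sum_{a\ge1}(2^aK)^{\alpha-2}\Big)\lesssim K^{\alpha-1}\Delta_\infty(B).\qquad∎$$

**Lemma 3 (Rounding).** *Fix the servers, an integer $\rho\ge1$, and integers $x_0=1,x_1,\dots,x_k$ with $x_u\ge2x_{u-1}$. Take any placement with $T$ copies, all of contents $i\le x_k$. There is a $k$-size design of total size at most $6\rho T$ whose delay exceeds that of the placement by at most*

$$O\Big(1+\frac1\rho\sum_{u=1}^k\frac{x_u^\beta}{x_{u-1}}\Big).$$

*Proof.* Put $B_u=\rho x_{u-1}$, $w_0=1$ and $w_u=w_{u-1}+\lceil x_u/B_u\rceil$. The *level* of content $i$ is the least $u\ge1$ with $i\le x_u$. Regard each copy of $i$ at a node $v$ as a *token* of that level. The token's *path* is the route from $v$ to $\sigma_i$.

***Construction.*** We run rounds $u=k,k-1,\dots,1$. Each token active in a round has an ordered *list* of nodes on its path. Round $u$ has two kinds of active tokens.

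- *New* tokens are those of level $u$. Their lists are their whole paths.
- *Inherited* tokens come from round $u+1$, and there are none for $u=k$. They satisfy the following invariant: each list has exactly $w_u$ nodes, and every node lies in fewer than $x_u$ of these lists.

At the start of each round, all nodes are *closed*. The *window* of an active token consists of the first $w_{u-1}$ currently closed nodes of its list. If the list has fewer closed nodes, the window contains all of them and is called *short*.

While some closed node lies in at least $x_{u-1}$ windows, *open* it, store $x_{u-1}$ of these tokens there, and deactivate them. Windows are updated after each step. When no such node remains, treat the remaining active tokens as follows.

1. A token whose window is not short is passed to round $u-1$, with its window as its list. The stopping rule gives the invariant for that round. Round 1 passes nothing on, because $x_0=1$ forces every remaining window to be empty.
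2. A new token with a short window is discarded.
3. An inherited token with a short window has more than $w_u-w_{u-1}\ge x_u/B_u$ open nodes in its list. Spread it evenly over those nodes. By the invariant, each node receives total weight at most $B_u$. By integrality of bipartite flows, all these tokens can be stored at open nodes of their lists, with at most $B_u$ per node. Store them in this way.

After the last round, give each node one independent $(B_u,x_u)$-bank for every round $u$ in which it was opened.

***Sizes.*** Round $u$ uses at most $x_{u-1}+2B_u\le3B_u$ slots at a node. Give a node size $6B_u$, where $u$ is the largest round in which it was opened, and size 0 if it was never opened. This is enough because $B_1+\dots+B_u\le2B_u$. At most $k$ positive sizes occur. Each opening in round $u$ deactivates $x_{u-1}=B_u/\rho$ tokens, so the total size is at most $6\rho T$.

***Delay.*** Consider a token of level $u$. Let $e$ be the node that finally stores it, or its server if it was discarded. We claim that at most $w_{u-1}-1$ nodes before $e$ on its path are closed at the end of round $u$. For a discarded token, this holds because its window was short. Otherwise $e$ belonged to the token's window at some time in round $u$, and the set of closed nodes only shrinks during the round.

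A request that previously reached its server is no worse off. Suppose instead that a request for content $i$, of level $u$, was served by a token at $v$. If it now misses at $v$, it continues along that token's path, because routing is destination-based. It stops at $e$ at the latest. Every node on the way either is closed at the end of round $u$ or has a round-$u$ bank. By Lemma 1, the expected extra delay is at most

$$w_{u-1}-1+\frac1{B_uq_i},$$

where $q_i$ refers to the cutoff $x_u$.

Now average over $i$. The last term contributes $O(\sum_ux_u^\beta/B_u)$ by Lemma 1. By (1), the terms $w_{u-1}-1$ contribute at most

$$\sum_{u=1}^{k-1}\Big\lceil\frac{x_u}{B_u}\Big\rceil Q(x_u)\lesssim\sum_{u=1}^{k-1}\Big(\frac{x_u^\beta}{B_u}+x_u^{1-\alpha}\Big).$$

Finally, $\sum_ux_u^{1-\alpha}\lesssim1$ because $x_u\ge2^u$. ∎

***Proof of the upper bound (i).*** Set

$$R=\bar d^{\,\theta_k},\quad K=\lceil R^{1/(\alpha-1)}\rceil,\quad y=R^{\alpha/(\alpha-1)},\quad g_u=\frac{\beta^{-u}-1}{\alpha-1},\quad x_u=2^u\lceil y^{g_u}\rceil .$$

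Then $x_0=1$, $x_u\ge2x_{u-1}$ and $\beta g_u-g_{u-1}=1$. Consequently

$$\sum_{u=1}^k\frac{x_u^\beta}{x_{u-1}}\le4y\sum_{u\ge1}2^{-(\alpha-1)u}\lesssim y,\qquad \bar d\,x_k^{1-\alpha}\le\bar d\,y^{1-\beta^{-k}}=R.\tag{2}$$

Take the placement of Lemma 2, whose expected delay is $O(R\Delta_\infty)$. Delete all copies of contents $i>x_k$. By (1) and (2), this adds $O(R)$ to the expected delay.

Let $T$ copies remain. If $T=0$, nothing more is needed. Otherwise apply Lemma 3 with $\rho=\lfloor B/(6T)\rfloor\ge1$. The result is a $k$-size design that always respects the budget. Since $1/\rho\le12T/B$, its expected additional delay is

$$O(1+y\,\mathbb ET/B)=O(1+y/K)=O(R).$$

As $\Delta_\infty\ge1$, part (i) follows.

***The tree for (ii).*** Put $R=(d/4)^{\theta_k}$ and $\rho=R^{1/(\alpha-1)}$. We may assume that $R$ exceeds a large constant depending only on $\alpha$ and $s$, since otherwise a single node proves the claim. Then $\rho$ and $d$ are large as well.

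Let $a_j=1/\theta_j$. Then $a_0=1$ and $\beta a_j-a_{j-1}=1$. In particular $a_j\ge a_{j-1}+1$, so $d=4R^{a_k}\ge2^k$.

Let $A=2^{\alpha/(\alpha-1)^2}$. For $0\le j\le k$, let $m_j$ be the largest power of two not exceeding $\rho^{a_j}A^{-j}$, and let $\ell_j=\lceil m_j^{\alpha-1}\rceil$. Then

$$2\le m_0\le\dots\le m_k\le(d/4)^{1/(\alpha-1)},\qquad\frac{m_j^\beta}{m_{j-1}}\gtrsim\rho\,2^{\alpha j/(\alpha-1)}\quad(j\ge1).\tag{3}$$

Put $N=\lceil d^{1/(\alpha-1)}\rceil$, so that $d\le N\le|\mathcal C|$. Put $L=2^{\lfloor d/8\rfloor}$. Since $d$ is large, $L\ge dN^4\ge2^kN^4$.

A *broom of type $j$* is a complete binary tree with $m_j$ leaves whose root is joined to one end of a path of $\ell_j$ further nodes, called the *handle*. We assemble the network in three steps.

1. For each $j$, take $\nu_j=2^{-j}L/m_j\ge N^3$ brooms of type $j$.
2. For each $j$, make the free ends of their handles the leaves of a complete binary tree.
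3. Join the roots of these $k+1$ trees to distinct nodes of a new path of $k+1$ nodes, called the *spine*.

The result is a tree of maximum degree three. Type $j$ accounts for $\nu_j(2m_j+\ell_j)\le3\cdot2^{-j}L$ nodes, so $L\le n\le6L$. Every route has length at most

$$2(\ell_k+\log_2L+1)+k+1\le3d/4+O(\log d)\le d.$$

***Unrestricted sizes give constant delay.*** Call a node *ordinary* if it lies on neither a handle nor the spine. Regard the spine as the top of the tree, and let $\lambda_v$ be the number of leaves at or below an ordinary node $v$.

Each ordinary node $v$ stores the $\lfloor\sqrt{\lambda_v}\rfloor$ most popular contents, or the whole catalog if that is smaller. Each handle node of type $j$ gets an independent $(\lceil m_j^\beta\rceil,m_j)$-bank.

For each power of two $\lambda\le2^{-j}L$, type $j$ has $2^{-j}L/\lambda$ ordinary nodes with $\lambda_v=\lambda$. Each handle of type $j$ uses at most $4m_j$ slots. The total size is therefore $O(n)$.

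An event of probability $O(1/d)$ contributes $O(1)$ to the delay, so we may ignore requests from the spine. For any other origin $v$, let $z$ be the first ordinary node on the way to the spine with $\lambda_z\ge N^2$, allowing $z=v$. If $z\ne v$, the subtree of $z$ has fewer than $6N^2$ nodes and contains the server with probability $O(1/d)$. Outside this event, the route climbs to $z$. The request misses at $z$ with probability at most $Q(N)=O(1/d)$.

During the climb, $\lambda$ doubles from one ordinary node to the next. The expected number of ordinary nodes missed is thus at most $\sum_{t\ge0}Q(\lfloor2^{t/2}\rfloor)=O(1)$. By Lemma 1, the expected number of handle nodes missed is $O(1)+\ell_jQ(m_j)=O(1)$.

Hence $\Delta_\infty(6^tB)\lesssim1$ for some constant integer $t$. Applying Lemma 2 with $K=1$ a total of $t$ times gives $\Delta_\infty(B)\lesssim1$.

***Every $k$-size design is slow.*** Fix the servers and a $k$-size design. Put $\mu_{-1}=0$ and $\mu_j=12s\,2^jm_j$. The $k+1$ intervals $(\mu_{j-1},\mu_j]$ are disjoint, so one of them contains no size of the design. Fix such a $j$.

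At most $B/\mu_j\le\nu_j/2$ nodes have size above $\mu_j$. So in at least $\nu_j/2$ brooms of type $j$, all sizes are at most $\mu_{j-1}$. In such a broom, the path from a leaf to the free end of the handle holds at most

$$Y=(\ell_j+\log_2m_j+1)\,\mu_{j-1}$$

contents. If $j=0$, then $Y=0$ and $Q(Y)=1$. If $j\ge1$, then (3) gives

$$1\le Y\lesssim m_j^{\alpha-1}2^jm_{j-1}\lesssim m_j/\rho .$$

Since $\rho$ is large, $Y\le N/2$, and (1) yields $Q(Y)\gtrsim Y^{1-\alpha}\ge1/N$. In both cases $\nu_jQ(Y)\ge4$.

A request from such a leaf has delay at least $\ell_j$, unless its content is held on that path or has its server inside the broom. Each server lies in at most one broom, so the popularity lost to the second exception, summed over all brooms, is at most 1. The delay of the design is therefore at least

$$\frac{m_j\ell_j}{n}\Big(\frac{\nu_jQ(Y)}2-1\Big)\ge\frac{2^{-j}\ell_jQ(Y)}{24}.$$

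For $j=0$, this is $\ell_0/24\gtrsim R$. For $j\ge1$, it is at least a constant times

$$2^{-j}m_j^{\alpha-1}\big(m_j^{\alpha-1}2^jm_{j-1}\big)^{1-\alpha}=2^{-\alpha j}\Big(\frac{m_j^\beta}{m_{j-1}}\Big)^{\alpha-1}\gtrsim R,$$

by (3). Since $R\ge d^{\theta_k}/4$, Theorem 1 follows. ∎

## V. Regular Trees

### A. Motivation and Model

Theorem 1 describes the worst topology. We now return to the one for which BoW was proposed. Fix $r\ge2$. The root has $r+1$ children, and every other internal node has $r$. Leaves have height 0 and the root has height $h\ge1$.

We use the following elementary facts. We have $n\ge r^h$, and at least half of the nodes are leaves. At most $nr^{-t}$ nodes have height $t$. A subtree rooted at height $H<h$ has at most $2r^H$ nodes.

Write $\lg x=\log_2\max(x,2)$. A superscript $(k)$ denotes $k$-fold iteration, and $\log^*h$ is the least $j$ with $\lg^{(j)}h=1$.

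### B. Main Result

**Theorem 2 (Delay on regular trees).** *Let $1<\alpha\le2$ and $|\mathcal C|\ge h^{1/(\alpha-1)}$. Uniformly in $k\ge1$ and $h$,*

$$\Delta_k=\Theta(\lg^{(k)}h)\quad\text{if }\alpha<2,\qquad\Delta_k=\Theta(\lg^{(2k)}h)\quad\text{if }\alpha=2.$$

*If $\alpha<2$ and $k$ is fixed, then as $h\to\infty$,*

$$\Delta_k=(\gamma+o(1))\log_r^{(k)}h,\qquad\gamma=\frac{2-\alpha}{\alpha-1}.$$

*The upper bounds use designs that ignore the server locations. The lower bounds hold for every configuration of servers.*

The proof is in Section V-C, and Table I compares the two theorems.

(a) For $k=1$, the orders are the BoW bounds of [1]. Those bounds are thus tight among all one-size designs, including designs that are not arranged by layers.

(b) A second size already replaces the delay of BoW by its logarithm when $\alpha<2$.

**Table I.** Tight orders under the assumptions of Theorems 1 and 2.

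| Number of sizes | Worst ratio $\Delta_k/\Delta_\infty$, $1<\alpha<2$ | Regular-tree delay, $1<\alpha<2$ | Regular-tree delay, $\alpha=2$ |
|---|---|---|---|
| $1$ | $d^{\beta/2}$ | $\lg h$ | $\lg^{(2)}h$ |
| $2$ | $d^{\beta^2/(2+\beta)}$ | $\lg^{(2)}h$ | $\lg^{(4)}h$ |
| $k$ | $d^{\theta_k}$ | $\lg^{(k)}h$ | $\lg^{(2k)}h$ |
| Needed for $O(1)$ | $\log_{1/\beta}\ln d-O(1)$ | $\log^*h-O(1)$ | $\frac12\log^*h-O(1)$ |

### C. Proof of Theorem 2

Let $F=\lg$ if $\alpha<2$, and $F=\lg^{(2)}$ if $\alpha=2$. The function $F$ is nondecreasing and at least 1, and

$$F(\kappa z)\le F(z)+\log_2\kappa\qquad(\kappa\ge2,\ z\ge1).\tag{4}$$

***Proof of the upper bounds.*** Fix $\varepsilon\in(0,1]$. Constants in this part may depend on $\varepsilon$. For large integers $t$, define

$$\begin{aligned}\alpha<2:&\quad b(t)=\lceil t^{\gamma+\varepsilon}\rceil,&f(t)&=\lceil(\gamma+2\varepsilon)\log_rt\rceil,\\ \alpha=2:&\quad b(t)=\lceil(\log_2t)^3\rceil,&f(t)&=\lceil4\log_r\log_2t\rceil.\end{aligned}$$

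The *band of $t$* consists of the nodes with heights in $[f(t),t)$. To install it, give each of these nodes an independent $(b(t),t\,b(t))$-bank. This takes at most $2nr^{-f(t)}b(t)$ slots, which is at most $4nt^{-\varepsilon}$ for $\alpha<2$ and at most $4n/\log_2t$ for $\alpha=2$.

A route has at most $2t$ nodes in the band. Apply Lemma 1 to the contents up to the cutoff, and charge $2t$ misses to each remaining content. By (1), the expected number of misses in the band is

$$O(t^\beta b(t)^{1-\alpha})=O(t^{-\varepsilon(\alpha-1)})\quad(\alpha<2),\qquad O(1/\log t)\quad(\alpha=2).$$

Choose a large constant $t_*$ such that $f(t)\le\sqrt t$ for $t\ge t_*$. Put $t_0=h+1$ and $t_{j+1}=f(t_j)$. Stop at the first index $J$ with $J=k$ or $t_J<t_*$, and install the bands of $t_0,\dots,t_{J-1}$. They are disjoint and cover all heights from $t_J$ to $h$.

Since $t_j\ge t_{j+1}^2$, both the slot bounds and the miss bounds are dominated by geometric series. For large $t_*$, the bands use at most $n$ slots in total and cause $O(1)$ expected misses. A route has at most $2t_J$ nodes outside the bands, so $\Delta_k\le2t_J+O(1)$.

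Take $\varepsilon=1$. Then $f\le cF$ for a constant $c$. Choose $\kappa\ge2$ with $\kappa\ge c(1+\log_2\kappa)$. Induction using (4) gives $t_j\le\kappa F^{(j)}(h)$. Since $J=k$ or $t_J<t_*$, we obtain $\Delta_k\lesssim F^{(k)}(h)$.

For the leading constant, fix $k$ and $\varepsilon$, with $\alpha<2$, and let $h\to\infty$. Then $J=k$ and $t_k\sim(\gamma+2\varepsilon)\log_r^{(k)}h$. With probability $1-o(1)$, the route starts below height $h/4$ and climbs above height $h/2$. It then contains at least $h/4-1$ banks before it turns downward. By Markov's inequality, the request misses that many banks with probability $O(1/h)$.

So the request descends through the cacheless layers with probability $o(1)$, and $\Delta_k\le(1+o(1))t_k$. Letting $\varepsilon\to0$ gives the constant $\gamma$.

***Proof of the lower bounds.*** Fix the servers and a design of delay $\Delta\ge1$ whose positive sizes are among $b_1<\dots<b_k$. Put

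$$\tau_u=\min(h/2,\log_rb_u)\quad(1\le u\le k),\qquad\tau_{k+1}=h/2 .$$

Consider the subtrees rooted at an integer height $H\le h/2$. Those that contain a cache of size at least $b$ cover at most a fraction $2sr^H/b$ of all nodes, because there are at most $sn/b$ such caches. The one that contains a given server, if any, covers at most a fraction $2r^{H-h}$.

*Step 1: the smallest size.* Consider the lowest ancestor of a request's origin, possibly the origin itself, whose subtree contains a cache or the requested server. Let $U$ be its height. The request must climb to this ancestor.

The two bounds above give $\Pr(U\le H)\lesssim r^{H-\tau_1}$ for $H\le\tau_1$. Summing over $H$ gives $\mathbb EU\ge\tau_1-O(1)$. The origin has expected height $O(1)$, so

$$\tau_1\le\Delta+O(1).\tag{5}$$

*Step 2: consecutive sizes.* We show that for $1\le u\le k$,

$$\tau_{u+1}\lesssim\Delta^{1/\beta}r^{\tau_u/\gamma}\quad(\alpha<2),\qquad\lg\tau_{u+1}\lesssim\Delta\,r^{\tau_u}\quad(\alpha=2).\tag{6}$$

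Let $H=\lfloor\tau_{u+1}-\log_r(8s)\rfloor$. The claim is immediate if $H<2$. It is also immediate if $\tau_u=h/2$, since then $\tau_{u+1}=\tau_u$. So assume $H\ge2$ and $b_u=r^{\tau_u}$.

The height-$H$ subtrees that contain a size above $b_u$ cover at most $n/4$ nodes. At least $n/4$ leaves therefore lie in the other height-$H$ subtrees. For such a leaf and $t\le H$, the first $t$ nodes of its upward path hold at most $tb_u$ contents. Hence a request has delay above $t$ with probability at least $Q(tb_u)/4-2r^{H-h}$. Summing over $t$ and using $H\le h/2$ gives

$$\sum_{t=1}^HQ(tb_u)\lesssim\Delta.\tag{7}$$

*(i) $1<\alpha<2$.* If $Hb_u\le|\mathcal C|/2$, then (1) and (7) give $H^\beta b_u^{1-\alpha}\lesssim\Delta$. Otherwise the catalog assumption gives $b_u\ge H^\gamma/2$, and the same inequality holds because $\Delta\ge1$. Solving for $H$ proves (6).

*(ii) $\alpha=2$.* If $b_u\le\sqrt h/2$, then (1) applies to the terms of (7) with $t\le\sqrt H$, which gives $\log H\lesssim\Delta b_u$. Otherwise $\log H\lesssim b_u$ directly. This again proves (6).

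*Step 3: iteration.* Put $z_u=\tau_u+\Delta\ge1$. By (6), $F(z_{u+1})\le cz_u$ for a constant $c$. Choose $\kappa\ge2$ with $\kappa\ge c+\log_2\kappa$. Then (4) gives $F(\kappa z_{u+1})\le\kappa z_u$. Since $h\le\kappa z_{k+1}$, iterating and using (5) yields

$$F^{(k)}(h)\le\kappa z_1\lesssim\Delta .$$

For the leading constant, fix $k$ and $\alpha<2$. We may assume $\Delta\le\gamma\log_r^{(k)}h$. Taking logarithms in (6) gives

$$\tau_u\ge\gamma\log_r\tau_{u+1}-O(\log_r^{(k+1)}h).$$

Starting from $\tau_{k+1}=h/2$, downward induction gives $\tau_u\ge(\gamma-o(1))\log_r^{(k+1-u)}h$ for $1\le u\le k$. The case $u=1$ together with (5) completes the proof of Theorem 2. ∎

## VI. Conclusion

For static placements, a linear budget, a large catalog and $1<\alpha<2$, we determined the cost of using only $k$ cache sizes. In the worst network the delay grows by a factor $\Theta(d^{\theta_k})$, and $\Theta(\log\log d)$ sizes reduce this factor to a constant. On regular trees, BoW is order-optimal among one-size designs, and $\log^*h-O(1)$ sizes are necessary and sufficient for constant delay.

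We have not treated $\alpha\le1$, smaller catalogs, or $\alpha=2$ on general networks. It also remains open whether Theorem 1(i) holds when the sizes must be fixed before the server locations are known.
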